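# Ridge reconstruction of partially observed functional data has an exact regularization threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The missing part of a curve can be predicted by ridge regression based on the covariance of pairwise complete observations. Kraus and Stefanucci (2020) state that this method is asymptotically optimal under four moments when the ridge parameter satisfies $\alpha_n\to0$ and $n^{1/3}\alpha_n\to\infty$. Keeping their assumptions on continuity and on the observation pattern, we find the exact condition. For $p>2$, a deterministic sequence gives asymptotic optimality for all processes whose norm has a finite $p$th moment if and only if $\alpha_n\to0$ and $\liminf n^{\min(1-2/p,\,1/2)}\alpha_n>0$. For a stabilized estimator this holds in mean square, uniformly over the missing set. For the original estimator, whose risk we show can be infinite, it holds in probability when the observation sets are identically distributed. For $p=2$ no method estimates the optimal linear reconstruction consistently for all processes.

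**Key words and phrases:** Functional data; heavy tails; partial observation; ridge regularization; universal consistency.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent, identically distributed random functions on a compact interval $\mathcal I$, with continuous paths, mean zero and continuous covariance function $\rho$. The training curve $X_i$ is seen only on a finite union of intervals $O_i$. The random sets $O_i$ are independent of each other and of the curves. The new curve $X$ is seen on a fixed finite union of intervals $O$ and is to be reconstructed on $M=\mathcal I\setminus O$, where both sets have positive length. These assumptions are in force throughout. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and $\|\cdot\|_\infty$ for the operator norm.

Let $\mathscr R$ be the covariance operator of $X_O$, with positive eigenvalues $\lambda_j$ and eigenfunctions $\varphi_j$, and let $\rho_u$ be the restriction of $\rho(u,\cdot)$ to $O$. The optimal linear reconstruction (Kneip and Liebl, 2020) is

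$$\tilde X(u)=\sum_j\lambda_j^{-1}\langle\rho_u,\varphi_j\rangle\langle X_O,\varphi_j\rangle.\tag{1}$$

It is the projection of $X(u)$ on the closure in $L^2(P)$ of $\{\langle b,X_O\rangle:b\in L^2(O)\}$. The mean squared error of $\langle b,X_O\rangle$ therefore exceeds the optimal one by

$$L_u(b)=\mathbb E[\{\langle b,X_O\rangle-\tilde X(u)\}^2]=\mathbb E\tilde X(u)^2-2\langle b,\rho_u\rangle+\langle b,\mathscr Rb\rangle.\tag{2}$$

A method is asymptotically optimal if this excess vanishes in the limit.

Kraus (2015) introduced the ridge method and analysed it when (1) is given by a Hilbert–Schmidt operator. Kneip and Liebl (2020) showed that this is a serious restriction, and derived rates for a principal component method under regularity conditions. Ofner and Hörmann (2023) obtained rates in factor models. The work closest to ours is Kraus and Stefanucci (2020), on which recent applications of the method rely (Šmajserová et al., 2026). Their theorem asserts optimality in mean square, with no condition on the operator or the eigenvalues. It assumes $\mathbb E\|X\|^4<\infty$, the coverage condition (5) below, $\alpha_n\to0$ and $n^{1/3}\alpha_n\to\infty$. For complete, bounded covariates in a well-specified model, ridge bounds are available down to parameters of order $1/n$ (Mourtada and Rosasco, 2022). This raises the question of where the boundary lies for partially observed curves.

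We show that, under (5) and for $2<p\le\infty$, a deterministic sequence $\alpha_n>0$ works for all processes with $\|X\|\in L^p(P)$ exactly when

$$\alpha_n\to0\quad\text{and}\quad\liminf_{n\to\infty}n^\gamma\alpha_n>0,\qquad\text{where }\gamma=\min(1-2/p,\,1/2).\tag{3}$$

With four moments, a routine perturbation argument gives convergence in probability if $\alpha_n\to0$ and $n^{1/2}\alpha_n\to\infty$. The new points are the boundary case, convergence in mean square, the range $p<4$ and, above all, necessity. The exponent $1/2$ cannot be improved even for uniformly bounded curves, and no correction of indefinite covariance estimates changes this.

The earlier theorem also needs an amendment. Its proof bounds the norm of the regularized inverse by $1/\alpha_n$, which presumes a non-negative definite covariance estimate. The pairwise estimate need not be one, and the unmodified method can have infinite risk for Gaussian curves. Our mean square results therefore concern safeguarded versions of the method. For the unmodified version we prove that (3) is exact for convergence in probability, when the sets $O_i$ are identically distributed.

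Section 2 states the threshold, proves sufficiency, and removes (5) for processes with bounded pointwise fourth moments. Section 3 proves necessity and shows that two moments are too few for any method.

## 2 Main result

Put $U_i(s,t)=1_{[s,t\in O_i]}$, $N=\sum_{i=1}^nU_i$, $m=\max(N,1)$ and $w_i=U_i/m$, all of them functions of $(s,t)$. The covariance estimator of Kraus (2015) is

$$\hat\rho(s,t)=\sum_iw_iX_i(s)X_i(t)-\sum_iw_iX_i(s)\sum_jw_jX_j(t).\tag{4}$$

The coverage condition of Kraus and Stefanucci (2020) is that, for some $\delta>0$,

$$\sup_{s,t\in\mathcal I}P\{N(s,t)\le\delta n\}=O(n^{-2}).\tag{5}$$

Define $\hat{\mathscr R}$ and $\hat\rho_u$ from $\hat\rho$ in the same way as $\mathscr R$ and $\rho_u$ from $\rho$. Let $\mathscr S$ be $\hat{\mathscr R}$ with its negative eigenvalues replaced by zero. With $\alpha=\alpha_n$, we reconstruct $X(u)$ by $\langle b,X_O\rangle$, where $b$ is one of

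$$b_u^{\rm o}=(\hat{\mathscr R}+\alpha)^{-1}\hat\rho_u,\qquad b_u^+=(\mathscr S+\alpha)^{-1}\hat\rho_u,\qquad b_u^{\rm s}=\frac{b_u^+}{\max(1,\alpha^{1/2}\|b_u^+\|)}.\tag{6}$$

We call these the original, clipped and stabilized estimators. Both safeguards are familiar. Eigenvalues are clipped in Hall et al. (2008), for example. The size of a slope estimate is restricted in Cai and Hall (2006) and, for indefinite covariance estimates, in Loh and Wainwright (2012).

For $\bullet\in\{{\rm o},+,{\rm s}\}$ let

$$D_n^\bullet(u)=L_u(b_u^\bullet),\qquad D_n^\bullet=\int_MD_n^\bullet(u)\,du,$$

with the value $\infty$ if the inverse does not exist. These are the excess errors given the training sample. The theorem of Kraus and Stefanucci (2020) concerns $\mathbb ED_n^{\rm o}(u)$ and $\mathbb ED_n^{\rm o}$.

**Theorem 1.** *Let $2<p\le\infty$ and $\|X\|\in L^p(P)$. Assume (5), and let the deterministic sequence $\alpha_n>0$ satisfy (3).*

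*(i) The stabilized estimator satisfies $\sup_{u\in M}\mathbb ED_n^{\rm s}(u)\to0$, and hence $\mathbb ED_n^{\rm s}\to0$.*

*(ii) If $p\ge4$, then $\mathbb ED_n^+\to0$, and $\mathbb ED_n^+(u)\to0$ at every $u\in M$ with $\mathbb E\{X(u)^2\|X\|^2\}<\infty$.*

*(iii) Suppose that the $O_i$ are identically distributed, or that $p<4$, or that $n^{1/2}\alpha_n\to\infty$. Then $D_n^{\rm o}\to0$ and, for every $u\in M$, $D_n^{\rm o}(u)\to0$ in probability.*

*Proof.* We may assume $p\le4$. Let $\kappa=\max_t\rho(t,t)$, let $\mathcal O$ be the $\sigma$-field generated by the observation sets, and let $C$ denote constants independent of $n$ and $u$.

*Step 1: the regularization error.* We use the penalized approximation error, as is usual for ridge regression (see Mourtada and Rosasco, 2022). Put $\beta_u=(\mathscr R+\alpha)^{-1}\rho_u$. Completing the square in (2) gives

$$L_u(b)+\alpha\|b\|^2=a_u+\|(\mathscr R+\alpha)^{1/2}(b-\beta_u)\|^2,\qquad a_u=\mathbb E\tilde X(u)^2-\langle\rho_u,\beta_u\rangle.\tag{7}$$

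Thus $a_u$ is the minimum of the left side, and $\alpha\|\beta_u\|^2\le a_u$. Since $\inf_bL_u(b)=0$, we have $a_u\downarrow0$ as $\alpha\downarrow0$, for every $u\in\mathcal I$. The map $u\mapsto X(u)$ is continuous in $L^2(P)$, so $a_u$ is continuous in $u$. By Dini's theorem, $a=\max_{u\in\mathcal I}a_u\to0$ as $\alpha\to0$.

*Step 2: the covariance error.* Put $V(s,t)=X(s)X(t)$, define $V_i$ likewise, and let $v_i=w_i-w_i^2$. Then $0\le v_i\le1/m$ and $\sum_iv_i=1-1/m$, so

$$\hat\rho-\rho=\sum_iv_i(V_i-\rho)+r,\qquad r=-\frac\rho m-\sum_{i\ne j}w_iw_jX_i(s)X_j(t).\tag{8}$$

Given $\mathcal O$, the terms of the last sum are centred, and two of them are uncorrelated unless they involve the same pair of curves. Hence $\mathbb E(r^2\mid\mathcal O)\le3\kappa^2/m^2$. By (5), $\sup_{s,t}\mathbb Em^{-2}\le Cn^{-2}$. It follows that $\mathbb Er^2$ and $\mathbb Ev_i^2$ are at most $Cn^{-2}$, uniformly in $s,t,i$.

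Let $\Omega$ be $\mathcal I\times O$ or $\{u\}\times O$, and let $\|\cdot\|_\Omega$ be the $L^2$ norm for two- or one-dimensional Lebesgue measure, respectively. If $\xi_i$ are independent, identically distributed, centred elements of $L^2(\Omega)$, independent of $\mathcal O$, then

$$\mathbb E\Big\|\sum_iv_i\xi_i\Big\|_\Omega^2\le Cn^{-1}\mathbb E\|\xi_1\|_\Omega^2,\qquad\mathbb E\Big\|\sum_iv_i\xi_i\Big\|_\Omega\le C\,\mathbb E\|\xi_1\|_\Omega.\tag{9}$$

The first bound follows from orthogonality. The second follows from the triangle inequality and Jensen's inequality given $\xi_i$. Split $V_i$ according to whether $\|V_i\|_\Omega\le K$, centre both parts, and apply the two bounds in turn. This gives

$$\mathbb E\|\hat\rho-\rho\|_\Omega\le C\Big[n^{-1/2}\big\{\mathbb E\|V\|_\Omega^21_{[\|V\|_\Omega\le K]}\big\}^{1/2}+\mathbb E\|V\|_\Omega1_{[\|V\|_\Omega>K]}+n^{-1}\Big].$$

For $1<q<2$ and $K=\theta n^{1/q}$, the right side is at most

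$$Cn^{1/q-1}\Big[\theta^{1-q/2}(\mathbb E\|V\|_\Omega^q)^{1/2}+\theta^{1-q}\,\mathbb E\|V\|_\Omega^q1_{[\|V\|_\Omega>K]}+n^{-1/q}\Big].$$

Letting $n\to\infty$ and then $\theta\to0$ shows that $\mathbb E\|\hat\rho-\rho\|_\Omega=o(n^{1/q-1})$. This holds uniformly over any family of sets $\Omega$ for which $\|V\|_\Omega^q$ is uniformly integrable. (This is the truncation argument of the Marcinkiewicz–Zygmund law.)

Write $\varepsilon=\|\hat\rho-\rho\|_{\mathcal I\times O}$ and $\eta_u=\|\hat\rho_u-\rho_u\|$. If $p=4$, then (8) and (9) give $\mathbb E\varepsilon^2=O(n^{-1})$. If $p<4$, the choice $q=p/2$ gives $\mathbb E\varepsilon=o(n^{-\gamma})$. For $\eta_u$ take $1/q=1/2+1/p$, so that $1-1/q=\gamma/2$. By Young's inequality,

$$|X(u)|^q\|X\|^q\le X(u)^2+\|X\|^p.$$

The right side is uniformly integrable in $u$, because $\{X(u):u\in\mathcal I\}$ is compact in $L^2(P)$. Therefore $\sup_u\mathbb E\eta_u=o(n^{-\gamma/2})$.

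Set $x=\varepsilon/\alpha$, $y_u=\eta_u/\alpha^{1/2}$ and $z_u=y_u+a^{1/2}x$. By (3),

$$\mathbb Ex^2=O(1)\ \text{ if }p=4,\qquad\mathbb Ex\to0\ \text{ if }p<4,\qquad\sup_u\mathbb Ez_u\to0.\tag{10}$$

Since $\int_M\eta_u^2\,du\le\varepsilon^2$, we also have

$$\int_Mz_u^2\,du\le Cx^2(\alpha+a).\tag{11}$$

*Step 3: the stabilized estimator.* Clipping is the projection on the convex cone of non-negative operators in the Hilbert–Schmidt norm, and $\mathscr R$ lies in this cone. Hence $\|\mathscr B-\mathscr R\|_\infty\le\varepsilon$ for both $\mathscr B=\hat{\mathscr R}$ and $\mathscr B=\mathscr S$. In both cases,

$$\|\hat\rho_u-(\mathscr B+\alpha)\beta_u\|\le\eta_u+\varepsilon\|\beta_u\|\le\alpha^{1/2}z_u.\tag{12}$$

This yields $\|(\mathscr S+\alpha)^{1/2}(b_u^+-\beta_u)\|\le z_u$. As $\mathscr R+\alpha\le(1+x)(\mathscr S+\alpha)$, identity (7) gives

$$L_u(b_u^+)\le a+(1+x)z_u^2,\qquad\alpha^{1/2}\|b_u^+\|\le a^{1/2}+z_u.\tag{13}$$

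For $b=b_u^{\rm s}$ we have $0\le\langle b,\mathscr Sb\rangle\le\langle b,\hat\rho_u\rangle$ and $\|b\|\le\alpha^{-1/2}$. By (2),

$$L_u(b_u^{\rm s})\le\kappa-2\langle b,\hat\rho_u\rangle+\langle b,\mathscr Sb\rangle+2y_u+x\le\kappa+2z_u+x.\tag{14}$$

Suppose $a\le1/4$. If $z_u\le1/2$, then $b_u^{\rm s}=b_u^+$ and we use (13). Otherwise we use (14). In either case,

$$D_n^{\rm s}(u)\le a+2(\kappa+1)z_u+2x\min(1,z_u).\tag{15}$$

The expectation of $x\min(1,z_u)$ is bounded both by $\mathbb Ex$ and by $(\mathbb Ex^2\,\mathbb Ez_u)^{1/2}$. Part (i) now follows from (10).

*Step 4: the clipped estimator.* We first show that $n\|\hat\rho-\rho\|_\Omega^2$ is uniformly integrable in $n$ whenever $\mathbb E\|V\|_\Omega^2<\infty$. In (8), $n\mathbb E\|r\|_\Omega^2\to0$. The same holds for the part of the main sum supported on $\{N\le\delta n\}$, by (5) and $\sum_iv_i^2\le1$.

On $\{N>\delta n\}$, split $V_i$ at a fixed level $K$ as before. Given $\mathcal O$, the truncated summands are independent, centred and of norm at most $2K/(\delta n)$. The fourth moment of the norm of their sum is thus at most $3n^2\{2K/(\delta n)\}^4=O(n^{-2})$. By (9), $n$ times the second moment of the remaining sum is at most $C\,\mathbb E\|V\|_\Omega^21_{[\|V\|_\Omega>K]}$, which is small for large $K$. This proves uniform integrability.

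Write $b_u^+=b'+b''$, where $b'=(\mathscr S+\alpha)^{-1}\rho_u$. The argument for (13), with $\eta_u=0$, gives $L_u(b')\le(1+x)^3a$. Moreover,

$$\langle b',\mathscr Rb'\rangle\le(1+x)\langle b',\rho_u\rangle\le(1+x)\kappa^{1/2}\langle b',\mathscr Rb'\rangle^{1/2},$$

so $L_u(b')\le2\kappa(1+x)^2$ by (2). To bound $\langle b'',\mathscr Rb''\rangle$ we use $\mathscr R\le\mathscr S+\min(\varepsilon,\|\mathscr R\|_\infty)$. Since $L_u(b_u^+)\le2L_u(b')+2\langle b'',\mathscr Rb''\rangle$, we obtain

$$D_n^+(u)\le2(1+x)^2\min\{(1+x)a,2\kappa\}+2(\eta_u/\alpha)^2\{\alpha+\min(\varepsilon,\|\mathscr R\|_\infty)\}.$$

Here $1/\alpha^2=O(n)$. At the points named in (ii), each term is therefore a uniformly integrable factor times a bounded factor that tends to zero in probability. After integration over $M$ the same is true, because $\int_M(\eta_u/\alpha)^2du\le x^2$. This proves (ii).

*Step 5: the original estimator.* Let

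$$\mathscr T_n=(\mathscr R+\alpha)^{-1/2}(\hat{\mathscr R}-\mathscr R)(\mathscr R+\alpha)^{-1/2}.$$

The operator $\hat{\mathscr R}+\alpha$ is invertible if and only if $1+\mathscr T_n$ is. In that case, (7) and (12) give

$$D_n^{\rm o}(u)\le a+\|(1+\mathscr T_n)^{-1}\|_\infty^2z_u^2.$$

By (10) and (11), it suffices to show that $\|(1+\mathscr T_n)^{-1}\|_\infty=O_P(1)$. If $p<4$ or $n^{1/2}\alpha_n\to\infty$, this holds because $\|\mathscr T_n\|_\infty\le x\to0$ in probability.

Now let $p=4$ and let the $O_i$ be identically distributed. We need a central limit theorem for $\hat\rho$ (compare Kraus, 2019). By (5) and the law of large numbers, $\pi=\mathbb EU_1\ge\delta$, and $nv_1\to U_1/\pi$ almost surely at each $(s,t)$. On $\{N>\delta n\}$ both quantities are at most $1/\delta$. By exchangeability, $\mathbb E\,n^2v_1^21_{[N\le\delta n]}\le nP(N\le\delta n)\to0$. Thus $\mathbb E(nv_1-U_1/\pi)^2\to0$ boundedly in $(s,t)$, and (8) gives

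$$n^{1/2}(\hat\rho-\rho)=n^{-1/2}\sum_iU_i(V_i-\rho)/\pi+o_P(1)\quad\text{in }L^2(O\times O).$$

So $n^{1/2}(\hat{\mathscr R}-\mathscr R)$ converges in distribution, in the Hilbert–Schmidt norm, to a centred Gaussian operator $\mathscr G$.

By passing to subsequences, we may assume that $1/(n^{1/2}\alpha_n)\to c\in[0,\infty)$. The contractions $\mathscr Q_n=\alpha^{1/2}(\mathscr R+\alpha)^{-1/2}$ converge strongly to the projection $\mathscr Q$ on the kernel of $\mathscr R$. Hence $\mathscr Q_n\mathscr H_n\mathscr Q_n\to\mathscr Q\mathscr H\mathscr Q$ in the Hilbert–Schmidt norm whenever $\mathscr H_n\to\mathscr H$ in that norm. It follows that $\mathscr T_n$ converges in distribution to the centred Gaussian operator $\mathscr T=c\,\mathscr Q\mathscr G\mathscr Q$. Inversion is continuous on the open set of invertible operators, so it remains to prove that $1+\mathscr T$ is almost surely invertible.

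Expand $\mathscr T=\sum_j\xi_j\mathscr H_j$ with independent standard normal $\xi_j$, and let $\mathscr T^{(k)}=\sum_{j>k}\xi_j\mathscr H_j$. Condition on a value of $\mathscr T^{(k)}$ with $\|\mathscr T^{(k)}\|_\infty<1$. For a unit vector $h\in\mathbb R^k$, the operator $(1+\mathscr T^{(k)})^{-1}\sum_{j\le k}h_j\mathscr H_j$ is compact and so has countable spectrum. Therefore $1+\mathscr T^{(k)}+t\sum_{j\le k}h_j\mathscr H_j$ is singular for at most countably many $t>0$. Integration in polar coordinates shows that the conditional probability of singularity is zero. Since $P(\|\mathscr T^{(k)}\|_\infty<1)\to1$, part (iii) follows. $\square$

The converse, proved in Section 3, covers all three estimators.

**Theorem 2.** *Let $2<p\le\infty$, and let the deterministic sequence $\alpha_n>0$ violate (3). Then there exist a process with $\|X\|\in L^p(P)$, identically distributed observation intervals satisfying (5), and a point $u\in M$ such that none of $D_n^\bullet(u)$, $D_n^\bullet$, $\bullet\in\{{\rm o},+,{\rm s}\}$, tends to zero in probability.*

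*If $\liminf n^{1/2}\alpha_n=0$, the curves can be taken uniformly bounded and such that, along a subsequence, all these errors tend to infinity in probability while $\hat\rho$ is non-negative definite on $\mathcal I\times\mathcal I$ with probability tending to one.*

The second assertion applies to every method that agrees with the original one whenever $\hat\rho$ is non-negative definite. Theorem 2 concerns guarantees over a whole moment class. It does not exclude smaller parameters for a particular process, and it does not address cross-validation.

Condition (5) fails in some natural designs. If $O_i\subset[0,1]$ is the interval between two independent uniform points, then $P(s,t\in O_i)=2s(1-t)$ for $s\le t$, which is not bounded away from zero. Such designs can be handled by computing the parameter from the pair counts.

**Theorem 3.** *Assume that $\sup_t\mathbb EX(t)^4<\infty$. In place of (5), assume that, almost surely, $N(s,t)\to\infty$ for almost every $(s,t)\in\mathcal I\times O$. Then $\mathbb ED_n^{\rm s}\to0$ for*

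$$\alpha_n=\Big\{\int_{\mathcal I}\int_O\frac{dt\,ds}{m(s,t)}\Big\}^{1/2}.$$

*Proof.* The parameter is positive, bounded and $\mathcal O$-measurable. It tends to zero almost surely by dominated convergence. From (8) and $\sum_iv_i^2\le1/m$ we get $\mathbb E\{(\hat\rho-\rho)^2\mid\mathcal O\}\le C/m$, so $\mathbb E(x^2\mid\mathcal O)\le C$.

Inequalities (11), (14) and (15) are deterministic and do not use (3) or (5). The first two show that $\mathbb E(D_n^{\rm s}\mid\mathcal O)\le C$. Once $a\le1/4$, inequalities (11) and (15) and the Cauchy–Schwarz inequality give $\mathbb E(D_n^{\rm s}\mid\mathcal O)\le C(\alpha_n+a)^{1/2}\to0$. Dominated convergence completes the proof. $\square$

For identically distributed sets, the coverage assumption of Theorem 3 says only that almost every pair in $\mathcal I\times O$ is observed with positive probability.

Theorem 1(i) also holds with an unknown continuous mean $\mu$. Let $\hat\mu$ be the pointwise average of the available values, set to zero if there are none, and reconstruct by $\hat\mu(u)+\langle b_u^{\rm s},X_O-\hat\mu_O\rangle$. This adds $\{\hat\mu(u)-\mu(u)-\langle b_u^{\rm s},\hat\mu_O-\mu_O\rangle\}^2$ to the excess error. Under (5), $\sup_t\mathbb E[\{\hat\mu(t)-\mu(t)\}^2]=O(1/n)$, so the added term has expectation $O\{1/(n\alpha_n)\}=o(1)$, uniformly in $u$.

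## 3 Counterexamples

We use three families of processes. Together they prove Theorem 2. The first also yields infinite risk for the original estimator, and the third settles the case $p=2$.

Choose disjoint compact intervals $J_1,J_2\subset O$ and $J_3\subset M$ of positive length. Let $(e_j)$ and $(f_j)$ be the orthonormal sine bases of $J_1$ and $J_2$, and let $g$ be the first such function on $J_3$. Extended by zero, these functions are continuous and uniformly bounded. Fix $u$ in the interior of $J_3$, so that $g(u)\ne0$. In the definition of a random variable, each symbol $\pm$ denotes a new independent symmetric sign.

The training curves are either all complete or follow the *mixed pattern*, in which $O_i$ is $\mathcal I$ or $J_1$ with probability $1/2$ each. The mixed pattern satisfies (5) with $\delta=1/4$, by Hoeffding's inequality. Under it, $\hat\rho$ is the sample covariance of all curves on $J_1\times J_1$, and that of the complete curves elsewhere. In every sample covariance the divisor is the number of curves used.

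### Case 1: Curves of rank one

Let $X=\xi(e_1+g)$ with $\xi=\pm1$, observed completely. The sample variance of the $\xi_i$ is at most one. Each estimator in (6) therefore predicts $\xi g(u)$ multiplied by a factor in $[0,1/(1+\alpha)]$. Hence $D_n^\bullet(u)\ge g(u)^2\alpha^2/(1+\alpha)^2$, which proves Theorem 2 when $\alpha_n\not\to0$.

**Proposition 1.** *Let $X=\xi(e_1+f_1+g)$ with $\xi$ standard normal, under the mixed pattern. Then $\mathbb ED_n^{\rm o}(u)=\mathbb ED_n^{\rm o}=\infty$ for every $n\ge3$ and every $\alpha>0$.*

*Proof.* With positive probability, only the last curve is incomplete. On this event let $A$ and $B$ be the sample variances of the first $n$ and the first $n-1$ scores $\xi_i$. In the basis $e_1,f_1$,

$$\hat{\mathscr R}=\begin{pmatrix}A&B\\B&B\end{pmatrix},\qquad\hat\rho_u=g(u)\begin{pmatrix}B\\B\end{pmatrix}.$$

Since $\tilde X(u)=\xi g(u)$,

$$D_n^{\rm o}(u)=g(u)^2\Big\{\frac{B(A-B+2\alpha)}{(A+\alpha)(B+\alpha)-B^2}-1\Big\}^2.$$

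As a function of $A$, the denominator has a simple zero at $A_0=B-2\alpha+\alpha^2/(B+\alpha)$, where the numerator is positive. Given $\xi_1,\dots,\xi_{n-1}$, with average $\bar\xi$, the variable

$$A=(1-1/n)B+(n-1)n^{-2}(\xi_n-\bar\xi)^2$$

has a positive continuous density on $((1-1/n)B,\infty)$. This interval contains $A_0$ if $B>2n\alpha$, an event of positive probability. The function $(A-A_0)^{-2}$ is not integrable near $A_0$, so both expectations are infinite. $\square$

### Case 2: Bounded curves

Assume that $n^{1/2}\alpha_n\to0$ along an infinite set $\mathcal N$, and use the mixed pattern. We make the curves on $J_1$ and $J_2$ almost identical and hide the useful information in their difference. The two sample covariances that make up $\hat\rho$ then distort the covariance of this difference.

*The building block.* Let $B$ be Bernoulli with parameter $q$, and let $\nu$ be independent of $B$ and uniform on $\{1,\dots,d\}$. Define

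$$Z_0=\pm q^{-1/4}d^{-1/8}B,\qquad Z_j=\pm q^{-1/4}d^{1/8}B1_{[\nu=j]}\quad(1\le j\le d),$$

$$W_j=\pm q^{-1/2}B\quad(0\le j\le d+1).$$

These variables are centred and uncorrelated, with positive variances, and $\operatorname{var}W_j=1$. Let $\Gamma=(\Gamma_{ij})_{i,j=0}^d$ be the centred Gaussian symmetric matrix whose entries have the same covariances as the products $Z_iZ_j$. Direct calculation shows that:

- $\Gamma_{01},\dots,\Gamma_{0d}$ are independent with variance $1/d$;
- $\Gamma_{ij}=0$ for $1\le i<j$;
- each diagonal entry has variance at most $d^{-1/2}$.

As $d\to\infty$, a Gaussian union bound gives $\max_j|\Gamma_{jj}|\to0$ in probability. Also $h=(\sum_{j\ge1}\Gamma_{0j}^2)^{1/2}\to1$ in probability. The off-diagonal part $\Gamma'$ has operator norm $h$, and $[(I+\theta\Gamma')^{-1}]_{00}=1/(1-\theta^2h^2)$ when $0<\theta h<1$.

Fix $\ell>1$ and put $\theta=(1-1/\ell)^{1/2}$. By the preceding facts, with probability tending to one as $d\to\infty$,

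$$I+\theta\Gamma\text{ is positive definite and }\omega=[(I+\theta\Gamma)^{-1}]_{00}\in(\ell/2,2\ell).\tag{16}$$

*The process.* Let $X=\sum_{k\ge1}\Xi_k$, where the levels $\Xi_k$ are made from independent building blocks. Omitting the index $k$ on parameters and block variables, we set

$$\Xi_k=\sigma\sum_{j=0}^d\{Z_je_{kj}+(Z_j+\tau W_j)f_{kj}\}+Y_kg,\qquad Y_k=c(\ell^{-1/2}W_0+2^{1/2}W_{d+1}).$$

Here $e_{kj}$ and $f_{kj}$ are members of the sine bases not used at earlier levels. Starting from $n_0=1$, choose the parameters of level $k$ in the following order.

1. Put $q=2^{-k}/n_{k-1}$, $c=2^{-k}q^{1/2}$ and $\ell=16k/c^2$. Then $|Y_k|\le2^{1-k}$.
2. Choose $d$ so that (16) has probability greater than $1-2^{-k}$.
3. Choose $\sigma>0$ so that $|\Xi_k-Y_kg|\le2^{-k}$ everywhere, for all $\tau\in(0,1]$.
4. Put $\tau^2=1/(\theta n_k^{1/2})$, where $n_k\in\mathcal N$ is specified below and is so large that $n_k>n_{k-1}$ and $\tau\le1$.

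The series converges uniformly. Thus $X$ is uniformly bounded, continuous and centred, and has a continuous covariance function. The linear functionals of $X_O$ span the same closed subspace as the variables $Z_0,\dots,Z_d,W_0,\dots,W_d$ of all levels. Consequently, $\tilde X(u)/g(u)$ is the sum over all levels of $c\ell^{-1/2}W_0$.

*The choice of $n_k$.* Consider a sample of size $n$ from $\Xi_1+\dots+\Xi_k$, with $\tau^2=1/(\theta n^{1/2})$ at level $k$. Let $n\to\infty$ in $\mathcal N$, keeping all other parameters fixed.

Let $F$ list the variables $Z_0,\dots,Z_d,W_0,\dots,W_d$ of the first $k$ levels, and put $Y=Y_1+\dots+Y_k$. The law of $(F,Y)$ does not depend on $n$. The coefficient vector of a curve on $O$ is $\Lambda F$ for an invertible matrix $\Lambda$. Its inverse is given, at each level $l$, by

$$Z_j=\langle X,e_{lj}\rangle/\sigma,\qquad W_j=\langle X,f_{lj}-e_{lj}\rangle/(\sigma\tau).\tag{17}$$

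Hence $\|\Lambda^{-1}\|_\infty^2=O(n^{1/2})$, and $\Pi=\alpha_n\Lambda^{-1}\Lambda^{-\top}\to0$.

Write the matrix of $\hat\rho$ in the orthonormal system $(e_{lj},f_{lj},g)$ as $\operatorname{diag}(\Lambda,1)\,\hat\Sigma\,\operatorname{diag}(\Lambda,1)^\top$. Then $\hat\Sigma$ is the sample covariance of $(F,Y)$ among the complete curves, plus a correction from $J_1\times J_1$.

To describe the correction, let $\Delta$ be the sample covariance of all $Z$ variables in the full sample minus that among the complete curves. With $\iota_i$ the indicator that curve $i$ is complete, and $Z^{(i)}$ its vector of $Z$ variables,

$$n^{1/2}\Delta=n^{-1/2}\sum_i(1-2\iota_i)\{Z^{(i)}Z^{(i)\top}-\mathbb EZ^{(i)}Z^{(i)\top}\}+o_P(1).$$

So $\Delta=O_P(n^{-1/2})$, and the level-$k$ block of $n^{1/2}\Delta$ converges in distribution to $\Gamma$.

The correction vanishes in the row and column of $Y$. By (17), its other entries are entries of $\Delta$, multiplied by $-1/\tau$ of the relevant level for each index of type $W$. They are $O_P(n^{-1/4})$ unless both indices are of type $W$ and level $k$. That block equals $\theta n^{1/2}$ times the level-$k$ block of $\Delta$. Therefore $\hat\Sigma$ converges in distribution to a matrix $\Sigma$, obtained from the covariance matrix of $(F,Y)$ by adding $\theta\Gamma$ to that block.

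On the event (16), $\Sigma_{FF}$ is positive definite, and

$$\Sigma_{YY}-\Sigma_{YF}\Sigma_{FF}^{-1}\Sigma_{FY}=2\sum_{l<k}c_l^2+c^2(2+1/\ell-\omega/\ell)>0.$$

Thus $\Sigma$ is positive definite. The coordinate of $\Sigma_{FF}^{-1}\Sigma_{FY}$ that belongs to $W_0$ of level $k$ equals $c\ell^{-1/2}\omega$, which exceeds $c\ell^{1/2}/2$.

In these coordinates, the original estimator satisfies

$$\langle b_u^{\rm o},X_O\rangle=g(u)\zeta^\top F,\qquad\alpha_n\|b_u^{\rm o}\|^2=g(u)^2\zeta^\top\Pi\zeta,\qquad\zeta=(\hat\Sigma_{FF}+\Pi)^{-1}\hat\Sigma_{FY}.$$

Let $\zeta_*$ be the coordinate of $\zeta$ that belongs to $W_0$ of level $k$. The conditions

$$\hat\Sigma\text{ is positive definite},\qquad\zeta_*>c\ell^{1/2}/2,\qquad\zeta^\top\Pi\zeta\,\max g^2<1\tag{18}$$

define an open set of pairs $(\hat\Sigma,\Pi)$. The limit $(\Sigma,0)$ lies in this set on the event (16). By the portmanteau theorem, we can choose $n_k$ so that (18) has probability greater than $1-2^{-k}$. This completes the construction.

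*Failure at $n_k$.* For the full process, the probability that some level above $k$ is non-zero in one of the $n_k$ training curves is at most $n_k\sum_{l>k}q_l\le2^{-k}$. So, with probability at least $1-2^{1-k}$, the training sample involves only the first $k$ levels and (18) holds.

On this event $\hat\rho$ is non-negative definite and the three estimators coincide. Their common slope is orthogonal to all higher levels, so the prediction for the new curve is still $g(u)\zeta^\top F$. The variable $W_0$ of level $k$ has variance one and is uncorrelated with all other block variables. Hence

$$D_n^\bullet(u)\ge g(u)^2(\zeta_*-c\ell^{-1/2})^2\ge g(u)^2c^2\ell/16=k\,g(u)^2\qquad\text{at }n=n_k.$$

Integration gives $D_{n_k}^\bullet\ge k$. This proves the second assertion of Theorem 2 and, with Case 1, the first assertion for $p\ge4$.

### Case 3: Rare large values

Here we hide variance in events too rare to appear in the sample, an idea that goes back to Bahadur and Savage (1956). The training curves are complete.

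Let $\xi=\pm1$. Independently, let $H_k=\pm(2^k/q_k)^{1/2}$ with probability $q_k$ and $H_k=0$ otherwise. Put

$$X=\xi g+\sum_{k\ge1}\sigma_k(\xi+H_k)e_k,\qquad0<\sigma_k\le4^{-k},\qquad\sum_kq_k\le1/2.\tag{19}$$

Almost surely only finitely many $H_k$ are non-zero, so the paths are continuous. Since $\operatorname{var}H_k=2^k$, the series converges in $L^2(P)$ uniformly on $\mathcal I$, so $\rho$ is continuous. The optimal reconstruction is

$$\tilde X(u)=\tfrac12g(u)\sum_k2^{-k}(\xi+H_k).$$

Indeed, the residual has covariance $\frac12g(u)(1-2^{-k}\operatorname{var}H_k)=0$ with each $\xi+H_k$. With probability at least $1/2$, all $H_k$ vanish. Then $X=\xi\chi$, where $\chi=g+\sum_k\sigma_ke_k$, and $\tilde X(u)=\xi g(u)/2$.

Let $2<p<4$ and $\liminf n^\gamma\alpha_n=0$. Choose increasing $n_k$ with $k\,n_k^\gamma\alpha_{n_k}\le16^{-k}$, and put $\sigma_k^2=k\alpha_{n_k}$ and $q_k=2^{-k-1}/n_k$. Then

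$$(\mathbb E|\sigma_kH_k|^p)^{2/p}=\sigma_k^22^kq_k^{-\gamma}\le2\cdot4^{-k},$$

so $\|X\|\in L^p(P)$ by Minkowski's inequality.

For complete data, $b_u^{\rm o}=g(u)b$, where $b$ minimizes the sum of $\alpha_n\|b\|^2$ and the sample variance of the residuals $\xi_i-\langle b,X_{iO}\rangle$. At $n=n_k$, with probability tending to one, $H_k$ vanishes in all training curves, and each of $\chi$ and $-\chi$ makes up at least a fifth of the sample. On this event the criterion equals $1/k$ at $e_k/\sigma_k$. Therefore

$$\tfrac25(1-\langle b,\chi_O\rangle)^2+\alpha_{n_k}\|b\|^2\le1/k.$$

For large $k$ the three estimators thus coincide on this event, and

$$D_{n_k}^\bullet(u)\ge\tfrac12g(u)^2(\langle b,\chi_O\rangle-\tfrac12)^2\ge g(u)^2/10.$$

Likewise $D_{n_k}^\bullet\ge1/10$. The proof of Theorem 2 is complete. $\square$

The same family shows that the restriction $p>2$ is not a weakness of ridge regularization.

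**Theorem 4.** *Let $\Phi_n=\Phi_n(X_1,\dots,X_n,X_O)$ be any sequence of measurable reconstruction rules with values in $L^2(M)$, based on complete training curves. There is a continuous centred process with continuous covariance function, and hence with $\mathbb E\|X\|^2<\infty$, for which $\|\Phi_n-\tilde X_M\|$ does not tend to zero in probability.*

*Proof.* Take $\sigma_k=4^{-k}$ in (19). Let $X^{(k)}$ be the process obtained by setting $H_l=0$ for all $l\ge k$. Its law depends only on $q_1,\dots,q_{k-1}$. Its optimal reconstruction is $\xi g$, because $\xi=\langle X^{(k)},e_k\rangle/\sigma_k$.

We choose the $q_k$ recursively. If the rule is inconsistent for $X^{(k)}$, we are done. Otherwise choose $n_k>n_{k-1}$ so that $P(\|\Phi_{n_k}-\xi g\|<1/4)\ge3/4$ under $X^{(k)}$, and put $q_k=2^{-k-3}/(n_k+1)$.

Now sample from the full process $X$. With probability at least $7/8$, the $n_k$ training curves and the new curve all coincide with their versions under $X^{(k)}$. With probability at least $7/8$, all $H_l$ vanish in the new curve, so that $\tilde X_M=\xi g/2$. Since $\|g\|=1$, it follows that $P(\|\Phi_{n_k}-\tilde X_M\|\ge1/4)\ge1/2$ for every $k$. $\square$

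Thus the single choice $\alpha_n=1/\log(n+1)$ makes the stabilized estimator asymptotically optimal under (5) whenever $\|X\|$ has a moment of some order above two, whereas no rule recovers the optimal linear reconstruction for all processes with two moments.
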